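# Structured Variational Inference in Attractive Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variational inference is consistent in state-space models because the posterior of a latent chain can be retained exactly. On graphs with loops this is generally intractable. We show that exactness is unnecessary when the latent field has finitely many ordered states and attractive (log-supermodular) interactions. For pairwise fields, the log-partition function is the maximum of a concave functional of a sampler. Running $k$ rounds of message passing on this functional gives a distribution whose Kullback–Leibler divergence from the posterior is at most $3J/k$, where $J$ is the total coupling. The bound holds on every graph, at every temperature and for all data. The order $1/k$ is optimal for local computation of the log-partition function.

With $n$ sites and $J=O(n)$, a randomized implementation reaches divergence $\varepsilon n$ in linear time for each fixed $\varepsilon$. A second algorithm does so in polynomial time for every binary log-supermodular law given by an oracle. Both costs are exponential in a power of $1/\varepsilon$. For models that are Lipschitz in a compact parameter of fixed dimension, we obtain polynomial-time variational Bayes procedures whose Rényi risk vanishes at a logarithmic rate. We also prove that the Bethe approximation is asymptotically exact for attractive pairwise models with arbitrary external fields, on locally tree-like graphs with bounded degrees and couplings.

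## 1 Introduction

Variational inference (VI) replaces a posterior distribution by its closest member, in Kullback–Leibler (KL) divergence, within a chosen family. A useful family must be rich enough for the resulting estimates to be consistent, and it must be possible to find a nearly optimal member.

For dependent latent variables the first requirement already fails for common families (Wang & Titterington, 2004; Frazier *et al.*, 2023). Wang *et al.* (2022) showed that retaining the dependence along a latent chain restores near-parametric risk bounds. They asked what happens when the latent graph has loops, and when the optimization can be carried out at a guaranteed rate. The two questions are linked: their argument uses the exact conditional law of the latent variables, which belief propagation supplies on a chain but not on a general graph. Recent algorithmic guarantees treat weakly dependent blocks (Caprio *et al.*, 2026) or star-structured families (Sheng *et al.*, 2025).

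The basic loopy example is a ferromagnetic Ising field observed through noise. Its posterior mode is a minimum cut (Greig *et al.*, 1989), but the posterior itself is much harder, because the data act as external fields of both signs. The algorithm of Jerrum & Sinclair (1993) and the analyses of belief propagation by Dembo & Montanari (2010) and Koehler (2019) need fields of one sign. With mixed signs, approximating the partition function to small relative error is equivalent to approximately counting independent sets in bipartite graphs (Goldberg & Jerrum, 2007).

Consistency only requires an error $o(n)$ in the log-partition function. Such guarantees are known under correlation decay, under strong random fields (Helmuth *et al.*, 2023), for dense interactions (Jain *et al.*, 2018), and on graphs that split into small pieces after few edges are removed (Jung & Shah, 2007). None of these covers a sparse expander at low temperature with arbitrary data. On general graphs there are constant-factor approximations of the log-partition function (Cosson & Shah, 2021) and one-sided bounds (Ruozzi, 2012; Djolonga & Krause, 2014; Shpakova & Bach, 2016).

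In this article we obtain error $\varepsilon n$, for every $\varepsilon>0$, from attractiveness. No assumption is made on the geometry of the graph or on decay of correlations. To our knowledge this is new even for the Ising model on graphs of bounded degree. The method is to optimize over *samplers*, that is, over maps from independent noise to configurations. In these coordinates the variational problem has an exact concave relaxation. Gradient ascent converges at a rate per site that does not depend on $n$, and each step enlarges the range of dependence by one edge. The same argument therefore shows that local dependence suffices and that it can be fitted globally.

The starting point is the sequential Gumbel representation of the partition function due to Hazan & Jaakkola (2012); see also Hazan *et al.* (2013). We combine it with the threshold rounding of Lovász (1983), the level encoding of Ishikawa (2003), and smoothed accelerated gradient methods (Nesterov, 2005; Lan, 2012). The locality of maximum flow (Csóka, 2010) is a zero-temperature analogue of our result. Our guarantee is weaker than the one for chains in one respect: in polynomial time the risk bound decays logarithmically in $n$.

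### 1.1 Notation

We write $D(q\|p)$ for the KL divergence, $H$ for entropy, and $D_\alpha(p\|q)=(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}$ for $\alpha\in(0,1)$. The Euclidean, $\ell_1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The Wasserstein distance with cost $|x-x'|_1$ is $W_1$. For a graph $G=([n],E)$, the set $N_k(i)$ consists of the sites within distance $k$ of $i$. Running times count real arithmetic operations, elementary function evaluations and draws from standard distributions.

## 2 Background

We first describe the latent models, and then the variational objective and family.

### 2.1 Attractive Hidden Fields

An energy $f:\{0,\dots,K\}^n\to\mathbb R$ defines the law $p_f=e^f/Z_f$. It is *attractive* if
$$f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')\quad\text{for all }x,x'.$$
We consider the model
$$X\sim p_{f_\theta},\qquad Y_i\mid X\overset{\text{ind.}}{\sim} g_{\theta,i}(\cdot\mid X_i),\quad i\in[n],\tag{1}$$
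with $f_\theta$ attractive and with arbitrary positive emission densities. The posterior $p_\theta(\cdot\mid Y)$ has energy $f_{\theta,Y}(x)=f_\theta(x)+\sum_i\log g_{\theta,i}(Y_i\mid x_i)$, which is again attractive. The log-likelihood is $\ell(\theta)=\log Z_{f_{\theta,Y}}-\log Z_{f_\theta}$.

A *pairwise* energy is a sum of single-site terms and terms $\psi_{ij}(x_i,x_j)$, $ij\in E$. It is attractive exactly when
$$2w_{ia,jb}:=\psi_{ij}(a,b)-\psi_{ij}(a-1,b)-\psi_{ij}(a,b-1)+\psi_{ij}(a-1,b-1)\ge0$$
for all $a,b\in[K]$. Set $w_{ia,jb}=0$ if $ij\notin E$. For $v=(i,a)$ let $\chi_v(x)=1\{x_i\ge a\}$. Expanding $\psi_{ij}$ in these indicators, and using $2st=s+t-|s-t|$ for $s,t\in\{0,1\}$, gives
$$f(x)=\sum_i h_i(x_i)-\sum_{\{v,v'\}}w_{vv'}\,|\chi_v(x)-\chi_{v'}(x)|\tag{2}$$
for suitable fields $h_i$. Define
$$J=\sum_{\{v,v'\}}w_{vv'},\qquad d_v=\sum_{v'}w_{vv'},\qquad\text{so that }\sum_vd_v=2J.$$
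Conditioning on $Y$ changes only the fields, and leaves $J$ unchanged.

The Ising energy $\beta\sum_{ij\in E}s_is_j+b\sum_is_i$, with $s=2x-1\in\{\pm1\}^n$ and $\beta\ge0$, has $J=2\beta|E|$. Convex penalties on differences of ordered labels are also attractive. The Potts model with three or more labels is not.

### 2.2 Variational Inference in Hidden Fields

For a law $q_X$ of the latent field, the evidence lower bound is
$$\mathcal L_\theta(q_X)=\mathbb E_{q_X}\log p_\theta(X,Y)+H(q_X)=\ell(\theta)-D\big(q_X\|p_\theta(\cdot\mid Y)\big).$$
Given a prior $\pi$ and $\alpha\in(0,1)$, the $\alpha$-VB procedure of Yang *et al.* (2020), also used by Wang *et al.* (2022), minimizes
$$\Psi(q_\theta,q_X)=-\alpha\int\mathcal L_\theta(q_X)\,q_\theta(d\theta)+D(q_\theta\|\pi).\tag{3}$$

Let $\gamma_i=(\gamma_i(0),\dots,\gamma_i(K))$, $i\in[n]$, consist of independent standard Gumbel variables shifted to have mean zero. Let $\lambda$ be an independent uniform variable on $(0,1)$. The *$k$-local family* $\Gamma_k$ consists of the laws of
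$$X_i=F_i\big(\lambda,(\gamma_j)_{j\in N_k(i)}\big),\qquad i\in[n],$$
for measurable maps $F_i$. Given $\lambda$, sets of sites more than $2k$ apart are independent. The mean-field family is contained in $\Gamma_0$.

## 3 Approximation and Risk Bounds for Hidden Fields

Fix an attractive pairwise energy (2), and write $p=p_f$ and $Z=Z_f$. Let
$$\mathcal C=\{z\in\mathbb R^K:1\ge z_1\ge\dots\ge z_K\ge0\}.$$
Let $\mathcal U$ be the convex set of all $u=(u_1,\dots,u_n)$ such that $u_i$ is a $\mathcal C$-valued measurable function of $\gamma_1,\dots,\gamma_i$ alone. The ordering of the sites is arbitrary. With $c_{ia}=h_i(a)-h_i(a-1)+\gamma_i(a)-\gamma_i(a-1)$, define
$$\Phi(u)=\sum_ih_i(0)+\mathbb E\Big[\sum_vc_vu_v-\sum_{\{v,v'\}}w_{vv'}|u_v-u_{v'}|\Big].\tag{4}$$
Let $q_u$ be the law of the rounded configuration $x_i^\lambda=\#\{a:u_{ia}>\lambda\}$.

**Theorem 1.** *For every attractive pairwise energy, $\Phi$ is concave and*
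$$\max_{u\in\mathcal U}\Phi(u)=\log Z,\qquad D(q_u\|p)\le\log Z-\Phi(u)\quad\text{for all }u\in\mathcal U.$$

If $u_i$ were allowed to depend on all the noise, the maximum would be the perturb-and-MAP upper bound of Hazan & Jaakkola (2012). The constraint that $u_i$ ignores later noise makes the formula exact. Since this constraint is linear, it preserves concavity.

The next theorem is our main approximation result. It concerns Algorithm 1 of Section 5, an accelerated gradient method for (4). Theorems 1 and 2 are proved in Section 6.

**Theorem 2.** *For every graph, every attractive pairwise energy and every $k\ge1$, the output $u^k$ of Algorithm 1 satisfies $q_{u^k}\in\Gamma_k$ and*
$$D(q_{u^k}\|p)\le\log Z-\Phi(u^k)\le\frac{3J}{k}.$$
*Moreover, $\Phi(u^k)=\sum_i\varphi_i$, where $\varphi_i$ is determined by the subgraph induced on $N_k(i)$, together with its ordering, fields, weights and numbers $d_v$.*

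The bound does not involve the fields. It therefore holds for every data set, including those at which the posterior has coexisting phases. As a guarantee for local computation of $\log Z$, it has the best possible order, even on a planar grid at a fixed temperature.

**Proposition 1.** *Consider the Ising model with $\beta=2$ on the $(2k+2)\times M$ grid, where $M\ge2k+2$, so that $J\le8n$. Every approximation of $\log Z$ of the form $\sum_i\varphi_i\big((h_j)_{j\in N_k(i)}\big)$ has error at least $n/(4k+4)$ for some choice of the fields.*

Algorithm 1 uses conditional expectations, which are expensive to compute exactly. Sampling them gives part (a) of the next theorem. Part (b) uses a different concave functional, and needs neither a graph nor a bound on the interactions.

**Theorem 3.** *Let $\varepsilon,\zeta\in(0,1/2]$. In each case below, a randomized algorithm returns a sampler for a law $q$ and a number $\widehat A$ such that, with probability at least $1-\zeta$,*
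$$D(q\|p_f)\le\varepsilon n,\qquad|\widehat A-\log Z_f|\le\varepsilon n.$$

*(a) Let $f$ be attractive and pairwise, with $K$ fixed and $J\le\kappa n$ for some $\kappa>0$. Put $k=\lceil16\kappa/\varepsilon\rceil$. Then $q\in\Gamma_k$, and the cost is $(n+|E|)(2k)^{O(k)}\log^2(1/\zeta)$.*

*(b) Let $f$ be any attractive energy on $\{0,1\}^n$, given by an evaluation oracle. Then the cost is $\mathrm{poly}(n)\exp\{O(\varepsilon^{-2}\log^2(1/\varepsilon))\}\log^2(1/\zeta)$.*

*The same bounds cover the cost of one draw from $q$.*

To illustrate the scope of (b), take a bipartite graph and $f(x)=-n\sum x_i(1-x_j)$, summed over edges with $i$ on the left and $j$ on the right. Configurations of zero energy correspond to independent sets, and all others contribute less than $1$ to $Z_f$. There are at least $2^{n/2}$ independent sets. Hence (b) gives a randomized polynomial-time approximation scheme for the *logarithm* of their number. It does not approximate the number itself to small relative error.

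We now turn to estimation. Suppose that the data follow (1) with parameter $\theta^*\in\Theta=[0,1]^d$. As in Wang *et al.* (2022), the loss is $D^{(n)}_\alpha(\theta,\theta^*)=n^{-1}D_\alpha(p_\theta^Y\|p_{\theta^*}^Y)$, where $p^Y_\theta$ is the marginal density of $Y$. Assume that the prior has a density bounded below by $c_0>0$, and that
$$|\log p_\theta(x,y)-\log p_{\theta'}(x,y)|\le nL(y)\,|\theta-\theta'|_\infty\quad\text{for all }x,y,\theta,\theta'.\tag{5}$$

**Theorem 4.** *Under these assumptions, the following hold for $\zeta\in(0,1/2]$.*

*(i) Suppose that every $f_\theta$ is attractive and pairwise, with $J\le\kappa n$. Let $(\widehat q_\theta,\widehat q_X)$ minimize (3) to within $1$, subject to $q_X\in\Gamma_k$. With probability at least $1-\zeta$,*
$$\int D_\alpha^{(n)}(\theta,\theta^*)\,\widehat q_\theta(d\theta)\le\frac{3\alpha\kappa}{(1-\alpha)k}+\frac{\alpha L(Y)+d\log n+\log\{e/(c_0\zeta)\}}{(1-\alpha)n}.$$

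*(ii) Suppose that all the $f_\theta$ fall under case (a) of Theorem 3 with a common $\kappa$, or all under case (b). Let $1/\varepsilon\ge2$ be an integer. Using $2\varepsilon^{-d}$ calls to that algorithm, one can compute a pair $(\widehat q_\theta,\widehat q_X)$ such that, with probability at least $1-2\zeta$,*
$$\Psi(\widehat q_\theta,\widehat q_X)-\inf\Psi\le R_n,\qquad\int D_\alpha^{(n)}(\theta,\theta^*)\,\widehat q_\theta(d\theta)\le\frac{R_n+\log(1/\zeta)}{(1-\alpha)n}.$$
*Here the infimum is over all pairs $(q_\theta,q_X)$, and $R_n=\alpha\{5+L(Y)\}\varepsilon n+d\log(1/\varepsilon)+\log(1/c_0)$.*

Suppose that $d,\kappa,c_0$ are fixed and $L(Y)=O_P(1)$. By (i), the risk vanishes as soon as $k\to\infty$, however slowly. By (ii), polynomial time suffices for risk $O_P(\log\log n/\log n)$ in case (a), and for risk $O_P(\log\log n/\sqrt{\log n})$ in case (b). The algorithm also approximates the normalizing constant of the latent prior, so that constant need not be known.

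## 4 Applications to Concrete Models

We apply these results to recovery of the latent field, to the hidden Ising model with unknown parameters, and to the Bethe approximation.

### 4.1 Recovery of the Latent Field

In general, a KL divergence of order $\varepsilon n$ does not imply accurate marginals. For attractive laws, the only obstruction is a large fluctuation of the single statistic $|X|_1$. Define
$$\Lambda_p(t)=\log\mathbb E_pe^{t|X|_1}+\log\mathbb E_pe^{-t|X|_1}\ge0.$$

**Lemma 1.** *If $p$ has an attractive energy, then for every $q$ and $\delta>0$,*
$$W_1(q,p)\le\delta^{-1}\{D(q\|p)+\Lambda_p(2\delta)\}.$$
*Under model (1), $\mathbb E_\theta\,\Lambda_{p_\theta(\cdot\mid Y)}(t)\le\Lambda_{p_{f_\theta}}(t)$.*

It is therefore enough to control fluctuations under the latent prior.

**Corollary 1.** *Let the latent field be an Ising model on any graph, with known $\beta\ge0$, known uniform field $b\ne0$, and any known positive emission densities. Let $q^k$ be the law produced by Algorithm 1 for the posterior. Then*
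$$\frac1n\,\mathbb E\,W_1\big(q^k,p(\cdot\mid Y)\big)\le5\sqrt{\frac{J}{nk|b|}}.$$

Classifying each site by its more probable value under $q^k$ thus has an expected error rate that exceeds the Bayes rate by at most twice this bound.

### 4.2 Risk Bound in Hidden Ising Models

Let $G$ have all degrees in $[1,\Delta]$, with $\Delta$ fixed. Let $s$ follow the Ising model, and observe $Y_i\sim\mathcal N(\mu s_i,1)$. The parameter $\theta=(\beta,b,\mu)$ lies in a fixed box $[0,\beta_1]\times[-b_1,b_1]\times[\mu_0,\mu_1]$, with $\mu_0>0$ and $\beta_1$ arbitrary. The prior density is bounded below.

**Corollary 2.** *Let $\varepsilon_n\to0$, with $1/\varepsilon_n$ an integer and $\varepsilon_n\ge\log n/n$. Along any sequence of such graphs, the pair computed in Theorem 4(ii) with $\zeta=1/n$ satisfies*
$$\int|\theta-\theta^*|^2\,\widehat q_\theta(d\theta)=O_P(\varepsilon_n).$$
*If $b^*\ne0$, then also $n^{-1}W_1\big(\widehat q_X,p_{\theta^*}(\cdot\mid Y)\big)=O_P(\varepsilon_n^{1/4})$.*

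### 4.3 Accuracy of the Bethe Approximation

Loopy belief propagation seeks stationary points of the Bethe functional. This functional is defined on consistent site and edge marginals. It equals the expected energy, plus the site entropies, minus the mutual informations on the edges. Write $\log Z_{\mathrm B}$ for its maximum.

Dembo & Montanari (2010) established the Bethe formula for ferromagnets with a field of constant sign on locally tree-like graphs. For binary attractive models with arbitrary fields, Ruozzi (2012) proved that $Z_{\mathrm B}\le Z$. Theorem 2 supplies a bound in the other direction.

**Corollary 3.** *Let $f$ be attractive and pairwise. Suppose that deleting edges of total coupling $J_0$ leaves no cycle of length at most $2k+1$. Then, for arbitrary fields,*
$$|\log Z-\log Z_{\mathrm B}|\le 3J/k+J_0.$$
*In particular, the difference is $o(n)$ if degrees and couplings are bounded and, for each $k$, only $o(n)$ edges lie on cycles of length at most $k$.*

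This covers the random-field Ising model on random regular graphs at every temperature. It concerns the global Bethe optimum, which belief propagation need not find. In the binary case, Weller & Jebara (2014) give an approximation scheme for that optimum.

## 5 Comments on Implementation

Let $\rho(s)=ks^2/4+1/k$ for $|s|\le2/k$, and $\rho(s)=|s|$ otherwise. Then $|s|\le\rho(s)\le|s|+1/k$, $|\rho'|\le1$, and $\rho'$ is $(k/2)$-Lipschitz. For $z\in\mathbb R^K$ write $|z|_i^2=\sum_ad_{ia}z_a^2$. All the iterates below are functions of the noise $\gamma$.

> **Algorithm 1: Message passing for a pairwise energy**
>
> Set $u^0_v=z^0_v=1/2$ for all $v$. For $t=1,\dots,k$, put $\tau_t=2/(t+1)$ and perform each step at all sites $i$.
>
> 1. Set $y_i^t=(1-\tau_t)u_i^{t-1}+\tau_tz_i^{t-1}$.
> 2. For $v=(i,a)$, set $G_v^t=c_v-\sum_{v'}w_{vv'}\,\mathbb E[\rho'(y_v^t-y_{v'}^t)\mid\gamma_1,\dots,\gamma_i]$.
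> 3. Let $z_i^t$ maximize $t\langle G_i^t,z\rangle-2k|z-z_i^{t-1}|_i^2$ over $z\in\mathcal C$, breaking ties lexicographically.
> 4. Set $u_i^t=(1-\tau_t)u_i^{t-1}+\tau_tz_i^t$.

The *randomized version* first draws and stores a collection of independent seeds. For $t,r\in[k]$, these are a copy $\widetilde\gamma^{t,r}$ of $\gamma$ and, for each $v$ with $d_v>0$, an index $v^{t,r}$ that equals $v'$ with probability $w_{vv'}/d_v$. Step 2 becomes
$$G^t_v(\gamma)=c_v(\gamma)-\frac{d_v}k\sum_{r=1}^k\rho'\Big((y_v^t-y^t_{v^{t,r}})(\gamma_{\le i},\widetilde\gamma^{t,r}_{>i})\Big),\tag{6}$$
with $G_v^t=c_v$ if $d_v=0$. The seeds act as the parameters of the variational distribution. The iterates are never tabulated; they are evaluated recursively at the required noise values. Similar recursive gradient schemes appear in multistage stochastic optimization (Cetin *et al.*, 2025; Zhang & Jaillet, 2025).

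For a general attractive energy on $\{0,1\}^n$, let
$$\widehat f(u)=\int_0^1f(1\{u>\lambda\})\,d\lambda,\qquad u\in[0,1]^n.$$
This extension of $f$ is concave (Lovász, 1983). The noise is now a standard Brownian motion $B$ in $\mathbb R^n$ on $[0,T]$. Let $B[s,\widetilde B]$ be the path that follows $B$ until time $s$, and the increments of $\widetilde B$ afterwards.

> **Algorithm 2: Proximal ascent for a general binary energy**
>
> Draw and store independent uniform times $s_1,\dots,s_k\in[0,T]$ and Brownian motions $\widetilde B^1,\dots,\widetilde B^k$. Set $u^0\equiv1/2$ and $\eta=1/(2T\sqrt k)$. For $t=1,\dots,k$:
>
> 1. Set $g^t(B)=\frac T2\,\mathrm{sign}\{u^{t-1}(B)-u^{t-1}(B[s_t,\widetilde B^t])\}$ coordinatewise, with $\mathrm{sign}(0)=0$.
> 2. Let $u^t(B)$ maximize $\widehat f(z)+\langle z,B_T-g^t(B)\rangle-|z-u^{t-1}(B)|^2/(2\eta)$ over $z\in[0,1]^n$.
>
> Return $\bar u=k^{-1}\sum_{t=1}^ku^t$ and the sampler $1\{\bar u(B)>\lambda\}$.

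Step 2 is a proximal problem for a Lovász extension. It can be solved exactly by $O(n)$ submodular minimizations, each of polynomial cost (Bach, 2013). Paths are needed only at the stored times and at $T$.

## 6 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Concavity is clear from (4). We use the Gumbel-max identity: for a probability vector $\nu$, the maximizer of $\log\nu(a)+\gamma_i(a)$ has law $\nu$, and the maximum has mean zero. Consequently, if $A$ is any function of $\gamma_i$, with law $\nu$, then $\mathbb E[\log\nu(A)+\gamma_i(A)]\le0$. That is,
$$\mathbb E\gamma_i(A)\le H(A),\tag{7}$$
with equality for the maximizer.

Let $x$ be a random configuration with law $q$, in which $x_i$ is a function of $\gamma_{\le i}$. Then $\chi(x)\in\mathcal U$ and
$$\Phi(\chi(x))=\mathbb Ef(x)+\sum_i\mathbb E\gamma_i(x_i).$$
Apply (7) conditionally on $\gamma_{<i}$. Since $x_{<i}$ is a function of $\gamma_{<i}$,
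$$\sum_i\mathbb E\gamma_i(x_i)\le\sum_iH(x_i\mid\gamma_{<i})\le\sum_iH(x_i\mid x_{<i})=H(q).$$
Hence $\Phi(\chi(x))\le\mathbb E_qf+H(q)=\log Z-D(q\|p)$.

Now take $u\in\mathcal U$. For fixed $\lambda$, the configuration $x^\lambda$ is of the kind just considered, and $\chi_v(x^\lambda)=1\{u_v>\lambda\}$. Let $q^\lambda$ be its law. We have
$$u_v=\int_0^1\chi_v(x^\lambda)\,d\lambda,\qquad|u_v-u_{v'}|=\int_0^1|\chi_v(x^\lambda)-\chi_{v'}(x^\lambda)|\,d\lambda.$$
By these identities and convexity of the KL divergence,
$$\Phi(u)=\int_0^1\Phi(\chi(x^\lambda))\,d\lambda\le\log Z-\int_0^1D(q^\lambda\|p)\,d\lambda\le\log Z-D(q_u\|p).$$

Finally, define $x_i^*=\arg\max_a\{\log p(X_i=a\mid x^*_{<i})+\gamma_i(a)\}$ recursively. Then $x^*\sim p$, and equality in (7) gives $\sum_i\mathbb E\gamma_i(x_i^*)=H(p)$. Thus $u^*=\chi(x^*)$ attains $\log Z$. ∎

**Proof of Theorem 2.** *Locality.* Since $y^1$ is constant, $G^1=c$. So $u_i^1$ and $z_i^1$ depend only on $h_i$, $\gamma_i$ and $(d_{ia})_a$. In each later round, site $i$ uses only its own iterates and those of its neighbors. By independence, the conditional expectation in Step 2 integrates out the variables $\gamma_j$ with $j>i$, and introduces no new variable.

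By induction, $u_i^t$ and $z_i^t$ are $\mathcal C$-valued functions of $\{\gamma_j:j\le i,\ j\in N_{t-1}(i)\}$. These functions are determined by the ordering, fields, weights and numbers $d_v$ on $N_{t-1}(i)$. Hence $u^k\in\mathcal U$ and $q_{u^k}\in\Gamma_k$. Assigning half of each edge term in (4) to each endpoint gives the terms $\varphi_i$.

*Convergence.* Write $\langle G,u\rangle=\sum_v\mathbb EG_vu_v$ and $\|u\|^2=\sum_vd_v\mathbb Eu_v^2$. Let $\widetilde\Phi$ be (4) with $\rho$ in place of the absolute value. Then
$$\widetilde\Phi\le\Phi\le\widetilde\Phi+J/k.\tag{8}$$
Let $\bar G^t$ denote the expression in Step 2. For use in Appendix A, we let Step 3 use $G^t=\bar G^t+e^t$. Here $e^t_{ia}$ is a bounded function of $\gamma_{\le i}$ that vanishes when $d_{ia}=0$. Put $\|e\|_*^2=\sum_{v:d_v>0}\mathbb Ee_v^2/d_v$.

For $u\in\mathcal U$, the difference $u_i-y_i^t$ is a function of $\gamma_{\le i}$. By the tower property, the tangent to $\widetilde\Phi$ at $y^t$ is therefore
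$$l_t(u)=\widetilde\Phi(y^t)+\langle\bar G^t,u-y^t\rangle.$$
Convexity of $\rho$, the Lipschitz bound on $\rho'$, and $(a-b)^2\le2a^2+2b^2$ give
$$l_t(u)-\tfrac k2\|u-y^t\|^2\le\widetilde\Phi(u)\le l_t(u).\tag{9}$$
Optimality in Step 3 gives, for every value of the noise and every $z\in\mathcal C$,
$$t\langle G_i^t,z-z_i^t\rangle\le2k\big(|z-z_i^{t-1}|_i^2-|z-z_i^t|_i^2-|z_i^t-z_i^{t-1}|_i^2\big).\tag{10}$$

Let $A_t=t(t+1)/2$ and $\Delta_t=z^t-z^{t-1}$. Then $A_tu^t=A_{t-1}u^{t-1}+tz^t$, $u^t-y^t=\tau_t\Delta_t$ and $A_t\tau_t^2\le2$. So (9) yields
$$A_t\widetilde\Phi(u^t)\ge A_{t-1}\widetilde\Phi(u^{t-1})+t\,l_t(z^t)-k\|\Delta_t\|^2.$$
Next apply (10) with $z=u_i^*$, sum over $i$ and take expectations. Since $l_t(u^*)\ge\widetilde\Phi(u^*)$,
$$\begin{aligned}t\,l_t(z^t)\ge{}&t\widetilde\Phi(u^*)-2k\big(\|u^*-z^{t-1}\|^2-\|u^*-z^t\|^2\big)+2k\|\Delta_t\|^2\\&+t\langle e^t,u^*-z^{t-1}\rangle-t\langle e^t,\Delta_t\rangle.\end{aligned}$$
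We have $k\|\Delta_t\|^2-t\langle e^t,\Delta_t\rangle\ge-t^2\|e^t\|_*^2/(4k)$ and $\|u^*-z^0\|^2=J/2$. Combining the last two displays and summing over $t$,
$$A_k\{\widetilde\Phi(u^*)-\widetilde\Phi(u^k)\}\le kJ+\sum_{t=1}^k\Big\{t\langle e^t,z^{t-1}-u^*\rangle+\frac{t^2}{4k}\|e^t\|_*^2\Big\}.\tag{11}$$
In Algorithm 1, $e^t=0$. By (8), $\log Z-\Phi(u^k)\le J/k+2J/(k+1)\le3J/k$. Theorem 1 completes the proof. ∎

## 7 Discussion

For attractive pairwise fields, loops and phase transitions do not prevent consistent variational inference. A slowly growing range of dependence suffices, and a suitable approximation can be found by concave maximization. Some restriction such as attractiveness is needed. For the antiferromagnetic Ising model on regular graphs in the non-uniqueness regime, approximating $\log Z$ to within a small multiple of $n$ is impossible in randomized polynomial time unless NP = RP (Sly & Sun, 2014).

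The dependence of our running times on $\varepsilon$ is severe, and we make no claim that the algorithms are practical as stated. One could instead maximize (4) over a parametric class of samplers, for which Theorem 1 still certifies a lower bound. We have not shown that the risk bounds in Theorem 4 are sharp, since Proposition 1 concerns only the computation of $\log Z$. It remains to determine whether the parametric rate is attainable in polynomial time in this generality, and whether the method extends to the ferromagnetic Potts model.

# Supplementary Material

## A Proof of Theorem 3

In each case we construct a sampler $q$ and a value $V$, both depending on the seeds, with two properties:

1. $D(q\|p)\le\log Z-V$ always, and $\mathbb E(\log Z-V)\le\varepsilon n/4$.
2. Given the seeds, $V$ has a computable unbiased estimator with standard deviation at most $\sigma$.

These properties suffice. Make $m=\lceil\log_2(2/\zeta)\rceil$ independent constructions. By Markov's inequality, with probability at least $1-\zeta/2$ one of them has $\log Z-V\le\varepsilon n/2$. Estimate each $V$ by a median of means, using $O(\{1+\sigma^2/(\varepsilon n)^2\}\log(m/\zeta))$ samples. With probability at least $1-\zeta/2$, all the estimates are accurate to $\varepsilon n/4$. Return the largest estimate as $\widehat A$, together with its sampler. On both events, $|\widehat A-\log Z|\le3\varepsilon n/4$ and $D(q\|p)\le\varepsilon n$.

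### A.1 Pairwise Energies

Run the randomized version of Algorithm 1, and let $V=\Phi(u^k)$. For fixed seeds, the induction in Section 6 again gives $u^k\in\mathcal U$ and $q_{u^k}\in\Gamma_k$.

Fix $\gamma$ and the seeds of the rounds before $t$. Then (6) has mean $\bar G^t_v$ and variance at most $d_v^2/k$. Neither $z^{t-1}$ nor $u^*$ depends on the seeds of round $t$. Hence the linear terms in (11) have mean zero, and $\|e^t\|_*^2$ has mean at most $2J/k$. Since $\sum_{t\le k}t^2\le kA_k$,
$$\mathbb E(\log Z-V)\le\frac{3J}k+\frac J{2k}\le\frac{\varepsilon n}4.$$

For property 2, the Gumbel-max identity shows that $V$ is the mean over $\gamma$ of
$$\sum_i\log\sum_ae^{h_i(a)}-\Big[\sum_i\max_{z\in\mathcal C}\langle c_i,z-u_i^k\rangle+\sum_{\{v,v'\}}w_{vv'}|u_v^k-u_{v'}^k|\Big].$$
Put $d_i=\sum_ad_{ia}$. Sum (10) over $t$, and use $|G_v^t-c_v|\le d_v$ and $A_ku^k=\sum_ttz^t$. This gives
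$$\langle c_i,z-u_i^k\rangle\le d_i+\frac{kd_i}{2A_k}\le\frac32d_i\qquad(z\in\mathcal C).$$
The bracket therefore lies in $[0,4J]$, and we may take $\sigma=2J=O(k\varepsilon n)$.

The seeds can be generated in $O(|E|+nk^2)$ operations. Evaluating $(u_i^t,z_i^t)$ at one noise field requires at most $2Kk+1$ evaluations from round $t-1$ and one quadratic program in $K$ variables. Each noise field in the recursion is described by at most $k$ splices of stored fields, so an entry can be read in $O(k)$ operations. Evaluating all of $u^k$ thus costs $n(2k)^{O(k)}$, which proves (a).

### A.2 General Binary Energies

Write $B^s=B[s,\widetilde B]$, with $\widetilde B$ an independent Brownian motion. For a measurable map $u$ from paths to $[0,1]^n$, define
$$\mathcal R(u)=\frac14\int_0^T\mathbb E|u(B)-u(B^s)|_1\,ds,\qquad\Phi_T(u)=\mathbb E\big[\widehat f(u(B))+\langle u(B),B_T\rangle\big]-\mathcal R(u).$$
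The functional $\Phi_T$ is concave. Let $q_u$ be the law of $1\{u(B)>\lambda\}$. The first two steps below use the Brownian representation of entropy that underlies stochastic localization (Lehec, 2013; El Alaoui & Montanari, 2022).

*Step 1: $\Phi_T(u)\le\log Z-D(q_u\|p)$.* Integrating over thresholds as in Theorem 1, it suffices to treat a binary map $x=x(B)$. Let $q$ be its law, and let $m_s=\mathbb E[x\mid B_{[0,s]}]$. Given $B_{[0,s]}$, the vectors $x(B)$ and $x(B^s)$ are independent and identically distributed. Hence
$$\mathcal R(x)=\frac12\int_0^T\mathbb E|x-m_s|^2\,ds.$$
For each fixed $a\in\{0,1\}^n$, the stochastic exponential
$$M_a=\exp\Big\{\langle a,B_T\rangle-\int_0^T\langle m_s,dB_s\rangle-\frac12\int_0^T|a-m_s|^2ds\Big\}$$
has mean one, because its integrand is bounded. Thus $\mathbb E[q(x)M_x]\le\sum_aq(a)\mathbb EM_a=1$. By Jensen's inequality,
$$H(q)\ge\mathbb E\log M_x=\mathbb E\langle x,B_T\rangle-\mathcal R(x).$$
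Adding $\mathbb Ef(x)$ proves the claim.

*Step 2: some $u^*$ has $\Phi_T(u^*)\ge\log Z-4ne^{-T/8}$.* Let $X\sim p$ and $\xi_s=sX+B'_s$, with $B'$ an independent Brownian motion. Put $m_s=\mathbb E[X\mid\xi_{[0,s]}]$ and $r(s)=\mathbb E|X-m_s|^2$.

By the innovations theorem (Liptser & Shiryaev, 2001, Chapter 7), $B_s=\xi_s-\int_0^sm_t\,dt$ is a Brownian motion. By Bayes' formula, $m_s$ is a function of $(s,\xi_s)$. Its Jacobian in $\xi_s$ is a covariance matrix of a binary vector, so it is uniformly Lipschitz. Hence $\xi$ is the strong solution of an equation driven by $B$, and the two processes generate the same filtration. We may therefore set $u^*(B)=m_T$.

Concavity gives $\mathbb E\widehat f(m_T)\ge\mathbb Ef(X)$. Since $B_T=B'_T+\int_0^T(X-m_s)\,ds$,
$$\mathbb E\langle m_T,B_T\rangle=\mathbb E\langle X,B_T\rangle=\int_0^Tr(s)\,ds.$$
Independent $[0,1]$-valued variables $U,U'$ with common mean $m$ satisfy $\mathbb E|U-U'|\le\mathbb E(U+U'-2UU')=2m(1-m)$. Applying this to each coordinate, conditionally on $B_{[0,s]}$, gives $\mathcal R(u^*)\le\frac12\int_0^Tr$. Thus
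$$\Phi_T(u^*)\ge\mathbb Ef(X)+\frac12\int_0^Tr(s)\,ds.$$
Duncan (1970) showed that $\frac12\int_0^Tr$ is the mutual information between $X$ and $\xi_{[0,T]}$. Letting $T\to\infty$ gives $\frac12\int_0^\infty r=H(p)$. Estimating each $X_i$ by thresholding $\xi_{s,i}$ at $s/2$ shows that $r(s)\le ne^{-s/8}$. The claim follows, since $\mathbb Ef(X)+H(p)=\log Z$.

*Step 3: convergence.* Put $F(z)=\widehat f(z)+\langle z,B_T\rangle$ and $\Delta_t=u^t-u^{t-1}$. For each path and each $z\in[0,1]^n$, optimality in Algorithm 2 gives
$$F(z)-F(u^t)-\langle g^t,z-u^t\rangle\le\frac{|z-u^{t-1}|^2-|z-u^t|^2-|\Delta_t|^2}{2\eta}.\tag{12}$$
From here on, expectations include the seeds. Let $u$ be any map that does not depend on the seeds of round $t$ or later rounds. Since $(B,B^s)$ is exchangeable,
$$\mathbb E\langle g^t,u\rangle=\frac14\int_0^T\mathbb E\big\langle\mathrm{sign}\{u^{t-1}(B)-u^{t-1}(B^s)\},\,u(B)-u(B^s)\big\rangle\,ds.$$
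Hence $\mathbb E\langle g^t,u^*\rangle\le\mathcal R(u^*)$ and $\mathbb E\langle g^t,u^{t-1}\rangle=\mathbb E\mathcal R(u^{t-1})$. Replacing $u^{t-1}$ by $u^t$ changes each side of the last equality by at most $\frac T2\mathbb E|\Delta_t|_1$. Therefore
$$\mathbb E\langle g^t,u^t\rangle\ge\mathbb E\mathcal R(u^t)-T\,\mathbb E|\Delta_t|_1.$$
Take $z=u^*(B)$ in (12), and use $T|\Delta_t|_1-|\Delta_t|^2/(2\eta)\le\eta T^2n/2$. Summing over $t$ and using concavity,
$$\Phi_T(u^*)-\mathbb E\Phi_T(\bar u)\le\frac n{8\eta k}+\frac{\eta T^2n}2=\frac{nT}{2\sqrt k}.$$
With $T=8\log(32/\varepsilon)$ and $k=\lceil16T^2/\varepsilon^2\rceil$, property 1 holds for $V=\Phi_T(\bar u)$.

*Step 4: cost.* An unbiased estimator of $V$ is $F(\bar u(B))-\frac T4|\bar u(B)-\bar u(B^s)|_1$, with $s$ uniform on $[0,T]$. Summing (12) with $z$ a maximizer of $F$ gives $0\le\max F-F(\bar u)\le Tn$. Also $|\max F-\max f|\le|B_T|_1$. So property 2 holds with $\sigma=O(Tn)$.

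An evaluation of $u^t$ uses two evaluations of $u^{t-1}$ and one proximal problem. An evaluation of $\bar u$ therefore uses at most $2^{k+1}$ proximal problems, which proves (b). ∎

## B Proof of Theorem 4

We first recall the argument of Yang *et al.* (2020). For every $\theta$,
$$\mathbb E_{\theta^*}\exp\big\{\alpha(\ell(\theta)-\ell(\theta^*))+(1-\alpha)nD_\alpha^{(n)}(\theta,\theta^*)\big\}=1.$$
Integrate against $\pi$, and apply Markov's inequality and the Donsker–Varadhan inequality. Since $\mathcal L_\theta\le\ell(\theta)$, with probability at least $1-\zeta$ all pairs simultaneously satisfy
$$(1-\alpha)n\int D_\alpha^{(n)}(\theta,\theta^*)\,q_\theta(d\theta)\le\Psi(q_\theta,q_X)+\alpha\ell(\theta^*)+\log(1/\zeta).\tag{13}$$

(i) Let $q_\theta$ be the prior conditioned on a cube in $\Theta$ of side $1/n$ that contains $\theta^*$. Let $q_X$ be given by Theorem 2 for $f_{\theta^*,Y}$. By (5),
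$$\Psi(q_\theta,q_X)+\alpha\ell(\theta^*)\le\alpha\{3\kappa n/k+L(Y)\}+d\log n+\log(1/c_0).$$
The near-minimizer exceeds this by at most $1$. Now apply (13).

(ii) Divide $\Theta$ into $\varepsilon^{-d}$ cubes of side $\varepsilon$, with centers $\theta_j$. Apply Theorem 3 to each $f_{\theta_j}$ and each $f_{\theta_j,Y}$, with failure probability $\zeta\varepsilon^d/2$. With probability at least $1-\zeta$ all the calls succeed, and each $\ell(\theta_j)$ is estimated to within $2\varepsilon n$.

Choose the index $j$ with the largest estimate. Let $\widehat q_\theta$ be the prior conditioned on its cube, and let $\widehat q_X$ be the sampler for $f_{\theta_j,Y}$. The marginal log-likelihood inherits the Lipschitz bound (5). So, for every $\theta$ in the chosen cube,
$$\mathcal L_\theta(\widehat q_X)\ge\ell(\theta_j)-\varepsilon n-\tfrac12L(Y)\varepsilon n\ge\sup\ell-\{5+L(Y)\}\varepsilon n.$$
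Thus $\Psi(\widehat q_\theta,\widehat q_X)\le-\alpha\sup\ell+R_n$, while every pair has $\Psi\ge-\alpha\sup\ell$. Both claims follow, the second by (13). ∎

## C Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** We use Holley's (1974) theorem: if positive laws on a finite distributive lattice satisfy $\nu(x\vee x')\nu'(x\wedge x')\ge\nu(x)\nu'(x')$ for all $x,x'$, then $\nu$ stochastically dominates $\nu'$.

Let $F$ be 1-Lipschitz for $|\cdot|_1$. Put $\nu\propto pe^{\delta F}$ and $p_\pm\propto pe^{\pm\delta|x|_1}$. Attractiveness and the identity $|x\vee x'|_1-|x|_1=|x'|_1-|x\wedge x'|_1$ verify Holley's condition for the pairs $(p_+,\nu)$ and $(\nu,p_-)$. So $\nu$ lies between $p_-$ and $p_+$ in stochastic order. Taking $F=0$ shows that $p$ does too.

The functions $F_\pm=(|x|_1\pm F)/2$ are increasing. Hence
$$\mathbb E_\nu F-\mathbb E_pF=(\mathbb E_\nu-\mathbb E_p)F_++(\mathbb E_p-\mathbb E_\nu)F_-\le(\mathbb E_{p_+}-\mathbb E_{p_-})|X|_1.$$
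By convexity of $t\mapsto\log\mathbb E_pe^{t|X|_1}$, the right side is at most $\{\Lambda_p(2\delta)-\Lambda_p(\delta)\}/\delta\le\Lambda_p(2\delta)/\delta$. Moreover,
$$\delta\,\mathbb E_qF\le D(q\|p)+\log\mathbb E_pe^{\delta F}\le D(q\|p)+\delta\,\mathbb E_\nu F.$$
Kantorovich duality gives the first claim. The second is Jensen's inequality. ∎

**Proof of Corollary 1.** By symmetry assume $b>0$. The magnetization $\mathbb E\sum_is_i$ is a concave function of the uniform field on $[0,\infty)$ (Griffiths *et al.*, 1970). It vanishes at zero and is at most $n$. Its derivative, $\mathrm{Var}(\sum_is_i)$, is therefore at most $n/b'$ at field $b'>0$.

Tilting by $e^{t|x|_1}$ shifts the field by $t/2$. For $|t|\le b$ the tilted variance of $|X|_1$ is thus at most $n/(2b)$. So the latent prior has $\Lambda(2\delta)\le2\delta^2n/b$ for $\delta\le b/2$. By Lemma 1 and Theorem 2,
$$\mathbb EW_1\le\frac{3J}{k\delta}+\frac{2\delta n}b.$$
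The minimum over $\delta>0$ is $2\sqrt{6nJ/(kb)}\le5\sqrt{nJ/(kb)}$. If the minimizer exceeds $b/2$, this value exceeds $2n$ and the bound is trivial. ∎

## D Proof of Corollary 2

After rescaling the box, (5) holds with $L(Y)=C(1+n^{-1}\sum_i|Y_i|)=O_P(1)$. Also $J\le\beta_1\Delta n$. By Theorem 4, the first claim follows from
$$D_\alpha^{(n)}(\theta,\theta^*)\ge c|\theta-\theta^*|^2-C/n.\tag{14}$$
Here and below, constants depend only on $\alpha$, $\Delta$ and the box. For any event $A$, Hölder's inequality gives
$$\int(p_\theta^Y)^\alpha(p_{\theta^*}^Y)^{1-\alpha}\le\mathbb P_{\theta^*}(A)^{1-\alpha}+\mathbb P_\theta(A^c)^\alpha.$$
So it suffices to find, for each $\theta\ne\theta^*$, a test with both error probabilities at most $e^{-cn|\theta-\theta^*|^2}$. Write $(\beta-\beta^*,b-b^*)=r(a_1,a_2)$, with $r\ge0$ and $a_1^2+a_2^2=1$.

*Case 1: $|\mu-\mu^*|\le c_1r$, for a small constant $c_1$.* Let $m_i=\sum_{j\sim i}s_j$ and
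$$T_i=\{s_i-\tanh(\beta^*m_i+b^*)\}(a_1m_i+a_2).$$
Given the other spins, $T_i$ has mean zero under $\theta^*$, and mean at least $cr(a_1m_i+a_2)^2$ under $\theta$.

Choose a set $I$ of at least $cn$ sites at mutual distance at least $4$. Condition on the spins outside $\bigcup_{i\in I}N_1(i)$. The blocks $N_1(i)$ are then independent, and every spin pattern on a block has probability at least $c$. The values of $(a_1m_i+a_2)^2$ at $m_i=\pm\deg(i)$ sum to at least $2$. So the conditional mean of $T_i$ is zero under $\theta^*$, and at least $c'r$ under $\theta$.

Write $T_i$ as a multilinear polynomial in the spins. Define $\widetilde T_i$ by replacing each $s_j$ with $\mathrm{sign}(Y_j)/\omega(\mu^*)$, where $\omega(\mu)=\mathbb E\,\mathrm{sign}(\mu+\mathcal N(0,1))$. The variables $\widetilde T_i$, $i\in I$, are bounded and conditionally independent, and $|\mathbb E_\theta[\widetilde T_i\mid s]-T_i|\le C|\mu-\mu^*|$. For small $c_1$, their conditional means are zero under $\theta^*$ and at least $c'r/2$ under $\theta$. Hoeffding's inequality for $\sum_{i\in I}\widetilde T_i$ gives the test.

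*Case 2: $|\mu-\mu^*|>c_1r$.* The indicators $1\{|Y_i|\le1\}$ are independent and identically distributed. Their mean depends only on $\mu$, and its derivative is negative and bounded away from zero on $[\mu_0,\mu_1]$. Hoeffding's inequality again gives the test. This proves (14).

For the second claim, the lower bound on $\mathcal L_\theta(\widehat q_X)$ in Appendix B and (5) give
$$\frac1nD\big(\widehat q_X\|p_{\theta^*}(\cdot\mid Y)\big)\le\{5+L(Y)\}\varepsilon_n+CL(Y)\int|\theta-\theta^*|\,\widehat q_\theta(d\theta)=O_P(\varepsilon_n^{1/2}).$$
By Lemma 1, the proof of Corollary 1 and Markov's inequality, the posterior has $\Lambda(2\delta_n)=O_P(n\delta_n^2)$ whenever $\delta_n\to0$. Apply Lemma 1 with $\delta_n=\varepsilon_n^{1/4}$. ∎

## E Proof of Corollary 3

An $M$-lift replaces each site by $M$ copies, and each edge by a perfect matching between the corresponding copies, keeping the potentials. Vontobel (2013) proved that
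$$Z_{\mathrm B}=\limsup_{M\to\infty}(\mathbb EZ_{\mathrm{lift}})^{1/M},$$
where the lift is uniformly random.

Suppose first that $G$ has no cycle of length at most $2k+1$. Then neither does any lift. The covering map is an isomorphism on each induced ball of radius $k$, and it preserves the numbers $d_v$. Order the lifted sites first by their base site and then by their copy. By Theorem 2, the value of Algorithm 1 on the lift is $M\Phi(u^k)$. The lift has total coupling $MJ$. So both $\log Z$ and $M^{-1}\log Z_{\mathrm{lift}}$ lie in $[\Phi(u^k),\Phi(u^k)+3J/k]$, and hence so does $\log Z_{\mathrm B}$.

In general, delete from (2) the terms of the specified edges. This increases $\log Z$, every $M^{-1}\log Z_{\mathrm{lift}}$, and hence $\log Z_{\mathrm B}$, by amounts in $[0,J_0]$. The bound follows. For the last assertion, let $n\to\infty$ and then $k\to\infty$. ∎

## F Proof of Proposition 1

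Apply a field $\sigma R$ to the first column and $\sigma'R$ to the last, where $\sigma,\sigma'\in\{\pm1\}$, and no field elsewhere. These columns have $M$ sites each and are at distance $2k+1$. No ball of radius $k$ meets both. So the approximations $A_{\sigma\sigma'}$ satisfy
$$A_{++}+A_{--}-A_{+-}-A_{-+}=0.$$
As $R\to\infty$, the same combination of the true log-partition functions tends to $2\log(Z^{++}/Z^{+-})$. Here the superscripts indicate that the two columns are pinned.

Expand $e^{\beta s_is_j}=e^\beta\{e^{-2\beta}+(1-e^{-2\beta})1\{s_i=s_j\}\}$, and call an edge open when the second term is chosen. In $Z^{++}$, summing over spins gives a factor $2$ for each open cluster that meets neither column. The ratio $Z^{+-}/Z^{++}$ is the probability, under these weights, that no open path joins the columns.

Closing an edge creates at most one additional such cluster. Each edge is therefore closed with conditional probability at most $2e^{-2\beta}$, given all the others. If there is no open crossing, a self-avoiding dual path runs from top to bottom across at least $M$ closed edges. There are at most $(2k+1)3^l$ such paths of length $l$. Since $6e^{-4}<1/8$ and $M\ge2k+2$,
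$$\frac{Z^{+-}}{Z^{++}}\le(2k+1)\sum_{l\ge M}8^{-l}\le4^{-M}.$$
For large $R$ the true combination thus exceeds $2M$. One of the four errors is then at least $M/2=n/(4k+4)$. ∎
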